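# Loss of Plasticity in Deep Matrix Factorization: Depth $L$ Sets the Sample Threshold $d^{1+1/L}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We train a depth-$L$ linear network by gradient flow on a stream of $d\times d$ low-rank matrix sensing tasks and never reset it. Each task supplies $n=d^\gamma$ fresh, noiseless Gaussian measurements. We prove that the ability to keep learning has a sharp threshold at $\gamma=1+1/L$. (a) Above the threshold, a network that starts at a low-rank solution solves each of $\exp(c\sqrt d)$ consecutive tasks. (b) For $1<\gamma<1+1/L$, the same network solves the early tasks and then loses plasticity completely. On all but a vanishing fraction of a long stream, it fits the training data but predicts no better than the zero matrix. The threshold is the same for every initialization scale $d^{-p}$ with $p\ge1$. Each additional layer therefore saves a polynomial factor in data, but no finite depth is immune. The cause is sampling noise, which inflates the unused singular values until they can memorize each new task. Shrinking the weights by a vanishing fraction after each task removes the threshold.

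## 1 Introduction

A network with more parameters than data can fit its training set in many ways, and the optimizer decides which one it takes. In matrix factorization, gradient methods started near the origin prefer low rank (Gunasekar et al., 2017; Li et al., 2018), and the preference is stronger in deeper factorizations (Arora et al., 2019; Li et al., 2021). This bias is valuable because a $d\times d$ matrix of rank $r$ is determined by $O(dr)$ Gaussian measurements (Candès & Plan, 2011).

The bias comes from the initialization, and a network that is trained again and again is initialized only once. Such networks are observed to *lose plasticity*: they learn new data worse than they once did (Ash & Adams, 2020; Dohare et al., 2024). The effect appears even in linear networks (Kleinman et al., 2024).

Shin & Yun (2026) connect the two subjects. They prove that depth promotes low rank for block-diagonal observations. They also prove that a depth-2 network stays at high rank if it is warm-started at a high-rank point whose new loss is small enough. Their experiments suggest that deeper networks escape this problem through their low-rank bias. These results leave open whether training drives a good network into such a state, and how much protection depth gives.

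We address three questions.

- *Can ordinary training on noiseless low-rank tasks destroy the low-rank bias of a network that already has it?*
- *Does each additional layer help, and does any depth remove the problem?*
- *How much data per task preserves plasticity?*

For Gaussian sensing, all three are answered by one threshold,
$$n=d^{\,1+1/L}.$$
Depth 2 needs $d^{3/2}$ measurements per task and depth 3 needs $d^{4/3}$. The exponent $1$, which suffices for a single task, is approached only as $L\to\infty$.

Section 3.1 explains the exponent informally. Section 3.2 shows that the low-rank bias persists above the threshold. Section 4 shows that it is destroyed below the threshold, and that a slight shrinkage of the weights preserves it. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Problem Setting

Fix integers $L\ge2$, $r\ge1$ and real numbers $\gamma\in(1,2)$, $p\ge1$, $T\ge1$. Put $n=\lceil d^\gamma\rceil$ and $\alpha=d^{-p}$. All results concern sufficiently large $d$, and $c,C$ denote positive constants independent of $d$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_i(\cdot)$ for singular values in decreasing order.

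**Tasks.** Fix $V\in\mathbb R^{d\times r}$ with orthonormal columns, and let $\Pi=I-VV^\top$. Task $k$ consists of:

- a target $W_k^*=U_kV^\top$, with $U_k$ uniform among $d\times r$ matrices with orthonormal columns;
- a linear map $\mathcal A_k:\mathbb R^{d\times d}\to\mathbb R^n$ with i.i.d. $\mathcal N(0,1/n)$ entries;
- a training time $\tau_k$, uniform on $[T,T+1]$.

All of these are independent. The tasks thus share $r$ input features and differ in their readout.

**Training.** The model is $W=W_L\cdots W_1$ with $W_l\in\mathbb R^{d\times d}$. On task $k$, all layers follow gradient flow on
$$\ell_k(W)=\tfrac12\|\mathcal A_k(W-W_k^*)\|^2$$
for time $\tau_k$, starting where task $k-1$ ended. Let $W^{(k)}$ be the resulting product. Its test error is
$$\mathrm{err}_k=\|W^{(k)}-W_k^*\|_F^2/r .$$
The zero matrix has test error $1$.

**Initialization.** The layers are *balanced*, meaning $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l$, and
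$$W_1^\top W_1=VV^\top+\alpha^2\Pi. \tag{1}$$
For example, every layer may equal $VV^\top+\alpha\Pi$. This is a favorable start: the network has the right features, and all other directions are tiny. For $r=1$ and $V=\mathbf 1/\sqrt d$, the example belongs to the family of initializations used by Shin & Yun (2026).

**Dynamics.** Gradient flow preserves balancedness (Arora et al., 2018). Put $X=W_1^\top W_1$ and $Y=W_LW_L^\top$, so that $W^\top W=X^L$ and $WW^\top=Y^L$. Within one task, let $e=\mathcal A(W^*-W)$ and $R=\mathcal A^*e$. Then
$$\dot W=\mathcal K(R):=\sum_{j=0}^{L-1}Y^jRX^{L-1-j},\qquad \dot X=W^\top R+R^\top W,\qquad \dot Y=RW^\top+WR^\top. \tag{2}$$

Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $X$, and let $m_j=\sum_ix_i^j$. We call $x_{r+1},\dots,x_d$ the *tail*. Two quantities govern the analysis:
$$F=\sum_{i>r}x_i^L=\sum_{i>r}\sigma_i(W)^2,\qquad \kappa=\frac{\operatorname{tr}\mathcal K}{n}=\frac1n\sum_{j=0}^{L-1}m_jm_{L-1-j}.$$
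The first is the squared distance from $W$ to rank $r$. The second will be the rate at which the network memorizes its training data.

## 3 Implicit Bias of Depth Along a Stream of Tasks

### 3.1 Warm-up: Where the Exponent Comes From

This subsection is heuristic and is not used in the proofs. By (2), one task changes $\operatorname{tr}X$ by
$$2\int_0^\tau\langle R(t),W(0)\rangle\,dt+2\int_0^\tau\!\!\int_0^t\langle R(t),\mathcal K(R(t'))\rangle\,dt'\,dt .$$

Suppose that the tail eigenvalues all equal a small number $x$. The first term removes about $dx^L$ from the tail, because the targets have no tail. The second term adds about $(d^2/n)x^{L-1}$, because the sampling noise in $R$ acts in the same direction throughout a task.

The two effects balance at $x\approx d/n$, whatever the initial value of $x$. At that level,
$$F\approx\kappa\approx d\,(d/n)^L .$$
This is small exactly when $n\gg d^{1+1/L}$. Depth helps because it raises a small eigenvalue to a higher power.

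### 3.2 The Low-Rank Bias Persists Above the Threshold

**Theorem 3.1.** *For every $\delta>0$ there is $T_0=T_0(\delta,L,r)$ with the following property. Let $T\ge T_0$ and $\gamma>1+1/L$. With probability at least $1-e^{-c\sqrt d}$,*
$$\mathrm{err}_k\le\delta\quad\text{and}\quad\sum_{i>r}\sigma_i(W^{(k)})^2\le d^{-c}\qquad\text{for all }1\le k\le e^{c\sqrt d}.$$

The proof is in Appendix C. Over such a long stream the smallness of $\alpha$ gives no control. The proof instead finds a region of nearly low-rank states that training does not leave.

## 4 Loss of Plasticity Below the Threshold

### 4.1 From Learning to Memorizing

Define two numbers of tasks:
$$K_{\rm early}=\begin{cases}\log(1/\alpha),&L=2,\\ \alpha^{-(L-2)},&L\ge3,\end{cases}\qquad K_{\rm late}=\frac nd\cdot\begin{cases}\log(1/\alpha),&L=2,\\ \alpha^{-2(L-2)},&L\ge3.\end{cases}$$

**Theorem 4.1.** *Let $1<\gamma<1+1/L$.*

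*(a) If $T\ge T_0(\delta,L,r)$, then with probability at least $1-e^{-c\sqrt d}$ we have $\mathrm{err}_k\le\delta$ for all $k\le cK_{\rm early}$.*

*(b) Fix any $T\ge1$ and $P>0$. For all $1\le K\le d^P$,*
$$\frac1K\sum_{k=1}^K\mathbb E\Big[(1-\mathrm{err}_k)_++\min\big\{1,\ \ell_k(W^{(k)})+\|W^{(k)}-W^{(k-1)}\|_F\big\}\Big]\le C\Big(d^{-c}+\sqrt{K_{\rm late}/K}\Big).$$
*Part (b) holds for every balanced initialization with $\alpha^2I\preceq X\preceq VV^\top+d^{-2}\Pi$, including $W_l=\alpha I$.*

The proof is in Appendix D. Once $K\gg K_{\rm late}$, three things hold on all but a vanishing fraction of the tasks:

- the training loss falls to $o(1)$;
- the product matrix moves by $o(1)$;
- the test error is at least $1-o(1)$.

The tasks are identically distributed, and part (a) shows that the network could solve them at first. The failure is caused by its training history. A smaller $\alpha$ can postpone the failure but does not move the threshold.

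**Corollary 4.2 (Depth hierarchy).** *Let $1+\frac1{L+1}<\gamma<1+\frac1L$, and let $T$ be large enough. On the same stream of tasks, depth $L+1$ satisfies Theorem 3.1, while every depth from $2$ to $L$ satisfies Theorem 4.1(b).*

**Remark.** The main difficulty in part (b) arises for $L\ge3$. The drift of a tiny eigenvalue is then far smaller than its fluctuation in one task, and the singular vectors meanwhile rotate by order one. We compare the network with a copy whose small singular components have the opposite sign. The two spectra have the same law, and the leading fluctuations cancel in their sum.

### 4.2 Shrinking the Weights Preserves Plasticity

If growth of the tail is the cause, then suppressing it should restore the exponent $1$.

**Proposition 4.3.** *Suppose that every layer is multiplied by $1-1/\log d$ between consecutive tasks. Then Theorem 3.1 holds for every $\gamma\in(1,2)$.*

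This gives a mechanism for the shrinking step of shrink-and-perturb (Ash & Adams, 2020). It is also consistent with the reported benefit of weight decay for plasticity (Dohare et al., 2024; Han et al., 2026).

## 5 Conclusion

Repeated training erodes the low-rank bias of a deep linear network. The bias survives above $d^{1+1/L}$ measurements per task and is lost below that level.

The proofs use Gaussian measurements, balanced layers and gradient flow, and old data are not replayed. Entrywise sampling, unbalanced initialization and the case $\gamma=1+1/L$ are not covered. Theorem 3.1 starts from a network that already has the shared features. Theorem 4.1(b) covers every polynomial horizon but not longer ones, and we do not locate the onset of failure between $K_{\rm early}$ and $K_{\rm late}$.

## Appendix A. Further Related Works

### A.1 Implicit Regularization

Recovery guarantees for overparameterized factorizations concern a single task and keep the tail small through the initialization scale (Li et al., 2018; Soltanolkotabi et al., 2023). We study the tail after that scale has been forgotten.

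Several ingredients have precedents. The shared-feature model is standard in representation learning (Tripuraneni et al., 2021). Splitting a kernel into a low-complexity part and a multiple of the identity, as in Lemma B.4, is familiar from benign overfitting (Bartlett et al., 2020). The divided differences in Lemma B.5 express a Dyson-type repulsion between eigenvalues. Aarts et al. (2024) and Olsen et al. (2025) obtain such repulsion in stochastic models of SGD. Here it is derived for gradient flow on finite samples, where the noise depends on the trajectory.

### A.2 Loss of Plasticity

The closest work is Shin & Yun (2026), who attribute loss of plasticity at depth 2 to lazy training in the sense of Chizat et al. (2019). Our failed networks are lazy too. We show that this state is reached from a low-rank one, at every depth, and we determine the sample sizes for which this happens.

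Shin et al. (2024) explain the warm-start gap by memorization in a stylized learning model. Joudaki et al. (2026) identify invariant manifolds of frozen and cloned units in nonlinear networks. Wang et al. (2026) study how to predict plasticity from a checkpoint, and arXiv:2612.25645 studies the role of overparameterization. Lewandowski et al. (2025) argue that deep linear networks keep the ability to *fit* new tasks. Theorem 4.1 agrees with this, since what is lost is generalization.

## Appendix B. Analysis of a Single Task

### B.1 Conventions and A Priori Bounds

Fix a constant $B$ and a deterministic balanced state with $\|W\|_F^2\le B$. Draw one task and run the flow on $[0,T+1]$. The symbols $x_i,m_j,\kappa,F$ refer to time $0$, and $\Delta$ denotes the change from time $0$ to time $\tau$. Put
$$\varepsilon=\sqrt{d/n},\qquad\eta=\varepsilon^{1/3},\qquad\chi=\frac1{1+\kappa},\qquad\omega=\int_0^\tau e^{-\kappa t}dt\asymp\chi,$$
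$$\lambda(t)=\int_0^te(t')\,dt',\qquad\Lambda=\mathcal A^*\lambda,\qquad H=\mathcal A\mathcal K\mathcal A^* .$$
Thus $\dot e=-He$. Chebyshev's sum inequality and Hölder's inequality give
$$\varepsilon^2m_{L-1}\le\kappa\le L\varepsilon^2m_{L-1}\lesssim\varepsilon^2d^{1/L}. \tag{3}$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $B$ and the fixed parameters. They do not depend on $d$, the state, or the scale $s$ introduced below.

Pathwise estimates hold for all $t\in[0,T+1]$, outside an event of probability $Ce^{-c\sqrt d}$ determined by $(U,\mathcal A)$. This event may depend on the state and on $s$. We use the standard facts in Appendix E throughout.

**Lemma B.1.** *Both $\|W^*-W(0)\|_F^2$ and $\|e(0)\|^2$ equal $r+m_L+O(\eta)$. Moreover,*
$$\|e(t)\|\lesssim1,\qquad|\dot x_i(t)|\lesssim x_i(t)^{L/2}\ \text{ for a.e. }t,\qquad x_i(t)\asymp x_i .$$

*Proof.* Concentration on the sphere gives $\langle W^*,W(0)\rangle=O(d^{-1/4})=O(\eta)$. With Lemma E.1(c), this proves the first claim.

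The loss is nonincreasing, and $\sum_l\int\|\dot W_l\|_F^2\le\frac12\|e(0)\|^2$. Hence $\|e(t)\|$ and $\|X(t)\|$ are bounded, and so is $\|R(t)\|$ by Lemma E.1(a). For a unit eigenvector $v$ of $X(t)$ with eigenvalue $x$, we have $|v^\top\dot Xv|\le2x^{L/2}\|R\|$. Since $x^{L/2}\lesssim x$, the last claim follows. ∎

### B.2 Resolvent Potentials

For a scale $s>0$ and a fixed integer $a\ge1$, define
$$\rho(x)=\frac s{s+x},\qquad\xi(x)=x\rho(x),\qquad f_a(x)=\int_0^x\rho^a,\qquad q_a(x)=x^L\rho(x)^a,\qquad G_a=W\rho(X)^a .$$
We write $\rho_s,\xi_s$ when the scale varies.

Let $q[y,x]=(q(y)-q(x))/(y-x)$, with $q[x,x]=q'(x)$. The map $M\mapsto\sum_jg_j(Y)Mh_j(X)$ has *symbol* $\sum_jg_j(y)h_j(x)$. It is self-adjoint, and its eigenvalues are the values of the symbol at pairs of eigenvalues of $X$. Let $\mathcal P_a$ have symbol $q_a[y,x]$.

Using (2) and $\frac d{dt}\rho(X)=-s^{-1}\rho(X)\dot X\rho(X)$, we obtain
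$$\frac d{dt}\operatorname{tr}f_a(X)=2\langle e,\mathcal AG_a\rangle,\qquad\dot G_a=\mathcal P_a(R)-\frac1s\sum_{b=1}^aG_bR^\top G_{a+1-b}. \tag{4}$$

The symbol $q_a[y,x]$ is a linear combination of $O(1)$ monomials with bounded coefficients. Each monomial consists of:

- $L-1$ factors from $\{x,y,\xi(x),\xi(y)\}$, at least $\min(a,L-1)$ of which are $\xi$'s;
- some factors $\rho(x)$ and $\rho(y)$.

To see this, write $q_a=x^{L-a}\xi^a$ if $a<L$, and $q_a=\xi^L\rho^{a-L}$ otherwise. Apply the product rule $(gh)[y,x]=g[y,x]h(x)+g(y)h[y,x]$, together with
$$\xi[y,x]=\rho(y)\rho(x)=-s\rho[y,x],\qquad\xi/s=1-\rho .$$

**Definition 1 (Weight).** Let $w\in\mathbb R^d$ be nonnegative and nonincreasing. A matrix function $Q$ of the state has *weight* $w$ if both of the following hold:

- $\sigma_i(Q(t))\lesssim w_i$;
- $\dot Q$ is a sum of $O(1)$ terms $Q'RQ''$ or $Q'R^\top Q''$ with $\sigma_i(Q')\sigma_i(Q'')\lesssim w_i$.

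**Lemma B.2.** *The matrices $X,Y$ have weight $x_i$. The matrices $\xi(X),\xi(Y)$ have weight $\xi(x_i)$, and $\rho(X),\rho(Y)$ have weight $1$. The matrix $G_b$ has weight $x_i^{L/2}\rho(x_i)^{\min(b,L/2)}$.*

*Proof.* The bounds on singular values follow from Lemma B.1, because $x^j\rho(x)^u$ is increasing for $u\le j$. For $\dot X$ and $\dot Y$, use (2). Next,
$$\tfrac d{dt}\xi(X)=-s\tfrac d{dt}\rho(X)=G_1^\top R\rho(X)+\rho(X)R^\top G_1,$$
and $\sigma_i(G_1)\lesssim\xi(x_i)\le s$. The same argument applies to $Y$.

For $\dot G_b$, use (4). The terms of $\mathcal P_b$ contribute $x^{L-1}\rho^{\min(b,L-1)}$, evaluated at $x=x_i$. A term $s^{-1}G_{b'}R^\top G_{b''}$ contributes
$$s^{-1}x^L\rho^{u'+u''}\le x^{L-1}\rho^{u'+u''-1},\qquad u'=\min(b',L/2),\quad u''=\min(b'',L/2).$$
Both contributions are at most $x^{L-1}\rho^{\min(b,L/2)}$, and $x^{L-1}\lesssim x^{L/2}$. ∎

**Lemma B.3.** *Let $Q_1,Q_2$ be products of $O(1)$ matrices from Lemma B.2, possibly at different scales. Let $w$ be the entrywise product of all their weights. Put $\mathcal Q(M)=Q_1MQ_2$ and $\mathcal Q^\dagger(M)=Q_1M^\top Q_2$. Then*
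$$\Big\|\mathcal A\mathcal Q(t)\mathcal A^*-\frac{\operatorname{tr}\mathcal Q(0)}nI\Big\|+\|\mathcal A\mathcal Q^\dagger(t)\mathcal A^*\|\lesssim w_1+\varepsilon\|w\|_2+\varepsilon^3\|w\|_1 .$$
*The right side is $O((\sqrt s+\varepsilon)(1+\kappa))$ if $s\le1$ and $w_i\lesssim x_i^{L-1}\rho(x_i)$. It is $O(\varepsilon^3dw_1)$ if $\gamma<3/2$.*

*Proof.* At $t=0$, apply Lemma E.1(b). Both maps have operator norm $O(w_1)$. Their Hilbert–Schmidt norm is $\|Q_1\|_F\|Q_2\|_F\lesssim\sqrt d\,\|w\|_2$, by the inequalities of Horn and Chebyshev. Also $|\operatorname{tr}\mathcal Q^\dagger|=|\langle Q_1,Q_2\rangle|\lesssim dw_1$.

For unit $u,v$, the time derivative of $\langle\mathcal A^*u,\mathcal Q(t)\mathcal A^*v\rangle$ is a sum of traces containing $\mathcal A^*u$, $\mathcal A^*v$ and $R$. Lemma E.2 bounds it by $C(w_1+\varepsilon^3\|w\|_1)$. The same holds for $\mathcal Q^\dagger$.

In the first special case, $w_1\lesssim s$, $\varepsilon^2\|w\|_1\lesssim\kappa$ and $\|w\|_2^2\le w_1\|w\|_1$. In the second, $\varepsilon^2\sqrt d\ge1$. ∎

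### B.3 The Memorization Rate

**Lemma B.4.**

*(i) We have $H(t)\succeq(\kappa/2-1)I$, and*
$$\|e(t)\|\lesssim e^{-\kappa t/2},\qquad\|W(t)-W(0)\|_F\lesssim\chi,\qquad\|\lambda(\tau)\|\le(1+O(\eta))\,\omega\|e(0)\| .$$

*(ii) In spectral norm,*
$$\dot R=-\kappa R-\mathcal K(R)+O\big(\eta(1+\kappa)\|e\|\big),\qquad R+\kappa\Lambda=W^*-W+O(\eta). \tag{5}$$

*(iii) The quantity $\Theta:=\mathbb E\min\{\|\lambda(\tau)\|^2,d\}$ satisfies $\Theta\asymp\chi^2$.*

*Proof.* Take $s=\eta^2$. The map $\mathcal K-\mathcal P_L$ has the nonnegative symbol
$$\sum_{j=0}^{L-1}y^jx^{L-1-j}\big(1-\rho(y)^{j+1}\rho(x)^{L-j}\big).$$
Telescope the bracket and use $1-\rho(x)\le x/s$. This writes $\mathcal K-\mathcal P_L$ as a sum of $O(1)$ maps $M\mapsto Q'MQ''$ with $\sigma_i(Q')\sigma_i(Q'')\lesssim x_i^L/s$. Therefore
$$\operatorname{tr}(\mathcal K-\mathcal P_L)\lesssim d/s,\qquad\|(\mathcal K-\mathcal P_L)(R)\|_*\lesssim\|e\|/s .$$
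Lemma B.3 now gives
$$\|\mathcal A\mathcal P_L(t)\mathcal A^*-\kappa I\|\lesssim\eta(1+\kappa). \tag{6}$$

(i) By (6), $H\succeq(\kappa-C\eta(1+\kappa))I$. This gives the bounds on $e$ and $\lambda$, and in particular $\int\|e\|\lesssim\chi$. Lemma E.2 gives $\|\mathcal K(R)\|_F\lesssim(1+\varepsilon\sqrt{m_{2L-2}})\|e\|\lesssim\|e\|$, which bounds the motion of $W$.

(ii) We have $\dot R=-\mathcal A^*\mathcal A\mathcal K(R)$. Apply (6) to the part $\mathcal P_L$, noting that $\|\mathcal P_L(R)\|\lesssim s\|e\|$. Apply Lemma E.1(a) to the part $\mathcal K-\mathcal P_L$, noting that $\varepsilon/s=\eta$. This proves the first identity. Integrate it and use Lemma E.1(c) at $t=0$ to get the second.

(iii) The upper bound follows from (i). For the lower bound, Lemma B.3 applied to $\mathcal K$ gives $\|H-\kappa I\|\lesssim1+\varepsilon\kappa$. Hence
$$e(0)-e(\tau)=\kappa\lambda(\tau)+O(\chi+\varepsilon).$$
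Since $\|e(0)\|\ge1/2$, this settles the case where $\kappa$ exceeds a large constant.

Otherwise $\|H\|\lesssim1$, so $\|e(t)\|\gtrsim1$ and $\|\dot e(t)\|\lesssim1$. For a small constant $h$, it follows that $\|\lambda(t+h)-\lambda(t)\|\gtrsim1$ for all $t\in[T,T+h]$. Thus $\|\lambda\|\gtrsim1$ on a subset of $[T,T+1]$ of measure at least $h$. This is the only use of the randomness of $\tau$. ∎

**Lemma B.5.** *For $s\le1$,*
$$\Delta\operatorname{tr}f_a(X)=-2\omega\sum_iq_a(x_i)+\frac{\|\lambda(\tau)\|^2}n\sum_{i,j}q_a[x_i,x_j]+O\big(\chi(\sqrt s+\varepsilon)\big).$$
*The right side is $O(1)$. If $L=2$ and $\gamma<3/2$, the error is also $O\big(s\chi\varepsilon\sqrt d+s\chi^2\varepsilon^3d\big)$.*

*Proof.* Let $G=G_a(0)$ and $z=\mathcal AG$. By (4),
$$\Delta\operatorname{tr}f_a(X)=2\langle\lambda(\tau),z\rangle+2\int_0^\tau\!\!\int_0^t\langle e(t),\mathcal A\dot G_a(t')\rangle\,dt'\,dt .$$

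Every term of $\dot G_a$ in (4) has total weight $O(x_i^{L-1}\rho(x_i))$, which is $O(s)$. Also $2\int_0^\tau\int_0^t\langle e(t),e(t')\rangle=\|\lambda(\tau)\|^2$. By Lemma B.3, the double integral therefore contributes $\|\lambda(\tau)\|^2\operatorname{tr}\mathcal P_a(0)/n$, within either stated error.

For the first term, put $\mu=s+\varepsilon\|G\|_F$. We have
$$\|G\|\lesssim s,\qquad\|\mathcal K(0)G\|_F\lesssim s,\qquad\|\mathcal K(0)\|_{HS}\lesssim\sqrt d .$$
Lemma E.1(c,d) gives $\|\mathcal A^*z\|\lesssim\mu$ and $\|H(0)z-\kappa z\|\lesssim\mu$. Lemma E.2 gives $\|\dot Hz\|\lesssim(1+\kappa)\|e\|\,\|\mathcal A^*z\|$. Thus $\|H(t)z-\kappa z\|\lesssim\mu$ for all $t$, and
$$\tfrac d{dt}\langle e,z\rangle=-\kappa\langle e,z\rangle+O(\mu\|e\|).$$

At time zero, $\langle e(0),z\rangle=\langle W^*-W(0),G\rangle+O(\mu)=-\sum_iq_a(x_i)+O(\mu)$. Integrating twice yields
$$\langle\lambda(\tau),z\rangle=-\omega\sum_iq_a(x_i)+O(\chi\mu).$$
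Finally, $\|G\|_F\lesssim\min\{1,s\sqrt d\}$ and $|\operatorname{tr}\mathcal P_a|\lesssim n\kappa$. ∎

## Appendix C. Proof for Section 3

### C.1 A Region That Training Does Not Leave

**Proposition C.1.** *There is $B=B(L,r,T)$ with the following property. Let $\gamma\in(1,2)$, and let the initialization be balanced with $X\preceq VV^\top+d^{-2}\Pi$. With probability at least $1-e^{-c\sqrt d}$, at the start and end of each of the first $e^{c\sqrt d}$ tasks,*
$$\|W\|_F^2\le B,\qquad\|\Pi X\Pi\|\le\zeta:=\eta^{1/(2L)} .$$
*If $\gamma>1+1/L$, then also $F\le d^{-c}$ and $\kappa\le d^{-c}$.*

*Proof.* We exhibit three sets of inequalities that hold initially. We show that they survive one task started from $\|W\|_F^2\le B$, and that together they imply $\|W\|_F^2\le B$. Induction and a union bound then finish the proof. The constants $C_0,c_0,\nu_0,B_1,B_2$ below do not depend on $B$.

By (2) and (5), uniformly over unit vectors $v$,
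$$v^\top(X(t)-X(0))v=2\langle W^*v,\Lambda(t)v\rangle-\kappa\|\Lambda(t)v\|^2-2\int_0^t\|Rv\|^2+O(\eta\chi). \tag{7}$$

**Step 1: $\|\Pi X\Pi\|\le\zeta$.** Let $V^\top v=0$, so that $W^*v=0$. By (7), $v^\top Xv$ grows by at most $C\eta\le\zeta/2$.

Suppose that $v^\top X(0)v\ge\zeta/2$. Jensen's inequality gives $\|W(0)v\|\gtrsim\zeta^{L/2}=\eta^{1/4}$, and so $\|R(0)v\|\gtrsim\eta^{1/4}$. Since $\|\dot R\|\lesssim1+\kappa$, we get $\int_0^\tau\|Rv\|^2\gtrsim\chi\eta^{3/4}$. In this case $v^\top Xv$ decreases over the task.

**Step 2: $\nu:=\operatorname{tr}V^\top XV\le B_1$.** Sum (7) over the columns of $V$, and use $\int_0^t\|RV\|_F^2\ge\|\Lambda V\|_F^2/(T+1)$. Completing the square gives
$$\nu(t)-\nu(0)\le C_0\chi-\int_0^t\|RV\|_F^2,\qquad C_0=r(T+1)+1 .$$

Suppose that $\nu=\nu(0)\ge\nu_0$, where $\nu_0\ge C_0$ is large. Since $\|X\|\le\operatorname{tr}V^\top XV+\|\Pi X\Pi\|$, we have $\|X(t)\|\le3\nu$. Now (5) gives
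$$\|R(0)V\|\ge(\nu/r)^{L/2}-2,\qquad\|R(0)\|\le(3\nu)^{L/2}+2,$$
$$\|\dot R\|\le\big(\kappa+L(3\nu)^{L-1}\big)\|R\|+o(1)(1+\kappa).$$

Hence, for some $c_0=c_0(L,r)\in(0,1)$, we have $\|R(t)V\|\ge c_0\nu^{L/2}$ for $t\le c_0/(\kappa+\nu^{L-1})$. It follows that $\int_0^\tau\|RV\|_F^2\ge c_0^3\nu\chi$, and $\nu$ decreases if $\nu_0>C_0/c_0^3$. We may take $B_1=\nu_0+C_0$.

Steps 1 and 2 imply
$$x_{r+1}\le\zeta,\qquad r+m_L\le B_2+F,\qquad\text{where }B_2=r+r(B_1+1)^L .$$

**Step 3: the tail.** Put $b=(\varepsilon^2d^{1/L})^{1/2}$ if $\gamma>1+1/L$, and $b=4LB_2$ otherwise. By (3) and $\kappa\omega\le\min\{1,\kappa\tau\}$, in both cases
$$b\ge4LB_2\,\kappa\omega. \tag{8}$$

Let $s_0=\zeta^{1/3}$, and let $s_j=2^{1-j}\zeta^{2/3}$ for $1\le j\le J:=\lceil2\log_2d\rceil+1$. Define
$$h_s=(1-\rho_s)^{L-1},\qquad\Psi_s=Ls^{L-1}\sum_i\int_0^{x_i}(h_s-h_{s_0}),\qquad\psi_s(x)=L\int_0^x\xi_s^{L-1}\le x^L .$$
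Because $x_{r+1}\le\zeta$, for $s\le s_1$ we have
$$\Psi_s=\sum_{i>r}\psi_s(x_i)+O(s_0),\qquad\Psi_{s_1}=F+O(s_0). \tag{9}$$

With $\vartheta=s_0^{1/(4L)}$, the inequalities to be preserved are
$$\Psi_{s_j}\le b+3(J+1-j)\vartheta,\qquad1\le j\le J. \tag{10}$$
They imply $F\le b+d^{-c}$. This allows $B=(4L+1)B_2+1$, and with (3) it gives the last assertion of the proposition.

The case $j=J$ is automatic, since $\Psi_{s_J}\lesssim1/d$. Let $j<J$ and $s=s_j$. The function $h_s-h_{s_0}$ is a linear combination of $\rho_s^a$ and $\rho_{s_0}^a$ with $1\le a<L$, so Lemma B.5 applies. It gives $|\Delta\Psi_s|\lesssim s\ll\vartheta$. We therefore only need to show that $\Delta\Psi_s\le0$ when $\Psi_s$ starts within $\vartheta$ of its bound.

In that case, (9) and (10) give $F\ge b$ and $\sum_{i>r}(\psi_s-\psi_{s/2})(x_i)\ge\vartheta$. Also $(\psi_s-\psi_{s/2})(x)\lesssim x^L(1-\rho_s(x))$. Write $h=h_s$ and $q(x)=x^Lh(x)$. Hölder's inequality yields
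$$S:=\sum_{i>r}q(x_i)\gtrsim\vartheta^{L-1}\ge s_0^{1/4}. \tag{11}$$

Now apply Lemma B.5, using the following facts:

- $x^Lh_{s_0}$ is increasing;
- $h_{s_0}\le h$ everywhere, and $h_{s_0}\le s_0$ on the tail;
- $q'\lesssim1$, so pairs with an index at most $r$ contribute $O(\chi^2\varepsilon^2)$.

The result is
$$\frac{\Delta\Psi_s}{Ls^{L-1}}\le-2\omega S+\frac{\|\lambda(\tau)\|^2}n\sum_{i,j>r}q[x_i,x_j]+O(\chi\sqrt{s_0}). \tag{12}$$

We next bound the double sum. Since $h(x)/x^{L-1}$ is nonincreasing, for $x>y$ we have
$$(h(x)+h(y))\frac{x^L-y^L}{x-y}-q[x,y]=\frac{h(y)x^L-h(x)y^L}{x-y}\ge h(y)x^{L-1}\ge\frac{h(y)x^{L-1}+h(x)y^{L-1}}2 .$$

Let $\bar m_l=\sum_{i>r}x_i^l$ and $\mu_l=\sum_{i>r}h(x_i)x_i^l$. Since $h$ is increasing, the weighted Chebyshev inequality gives $\mu_l\le(S/F)\bar m_l$ for $l\le L$. Also $\bar m_l\bar m_{L-1-l}\le\bar m_0\bar m_{L-1}$. Summing the last display over pairs gives
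$$\sum_{i,j>r}q[x_i,x_j]\le2\sum_{l=0}^{L-1}\mu_l\bar m_{L-1-l}-\mu_0\bar m_{L-1}\le\Big(2-\frac1L\Big)\frac SF\,n\kappa .$$

By Lemmas B.1 and B.4, $\|\lambda(\tau)\|^2\le\omega^2(B_2+F+O(\eta))$. The right side of (12) is therefore at most
$$-\frac{\omega S}F\Big[2F-\Big(2-\frac1L\Big)\kappa\omega(B_2+F)\Big]+O(\chi\sqrt{s_0})\le-\frac{\omega S}{2L}+O(\chi\sqrt{s_0}).$$
Here we used $\kappa\omega\le1$, $F\ge b$ and (8). By (11), this is negative. ∎

### C.2 A Network with a Small Tail Learns

**Lemma C.2.** *There are $\delta_0,T_1>0$, depending only on $L$ and $r$, with the following property. Suppose that a task starts with $\|W\|_F^2\le B$ and with $\|\Pi X\Pi\|$, $F$ and $\kappa$ all $o(1)$. Suppose also that $\|WV-U'\|_F\le\delta_0$ for some deterministic $U'$ with orthonormal columns. If $T\ge T_1$, then with probability at least $1-Ce^{-c\sqrt d}$,*
$$\|W(\tau)-W^*\|_F^2\le e^{-(T-T_1)/2}+o(1).$$

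*Proof.* By (7), $\|\Pi X(t)\Pi\|=o(1)$, and hence $\|W(t)\Pi\|=o(1)$. By (5), $R=W^*-W+o(1)$ in spectral norm.

Recall that $\|Q^u-Q'^u\|\le\|Q-Q'\|^u$ for positive semidefinite $Q,Q'$ and $0<u\le1$. Thus $M=WV$ satisfies
$$\dot M=\sum_{j=0}^{L-1}(MM^\top)^{j/L}(U-M)(M^\top M)^{(L-1-j)/L}+o(1). \tag{13}$$
For $u>0$ we have $(MM^\top)^u=M(M^\top M)^{u-1}M^\top$. The vector field in (13) is therefore Lipschitz, uniformly in $d$, wherever the singular values of $M$ are bounded above and away from zero.

First drop the error term, and start from an orthonormal frame $U''$ orthogonal to $U$. The solution is $M=\sigma(U\cos\varphi+U''\sin\varphi)$, where
$$\dot\sigma=L\sigma^{2-2/L}(\cos\varphi-\sigma),\qquad\dot\varphi=-\sigma^{1-2/L}\sin\varphi,\qquad(\sigma,\varphi)(0)=(1,\pi/2).$$
Here $0<\sigma\le1$ and $\varphi$ is strictly decreasing. For $t\ge1$ we have $\sigma(t)\ge\min\{\sigma(1),\cos\varphi(1)\}>0$. Hence $\varphi\to0$ and $\sigma\to1$. Choose $T_1$ so that $\|M(T_1)-U\|_F\le1/4$.

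With the stated probability, $\|U^\top U'\|\lesssim d^{-1/4}$, so $U'$ is within $o(1)$ of such a frame $U''$. If $\delta_0$ is small, Grönwall's inequality shows that the true solution has $\|M(T_1)-U\|_F<1/2$. In that ball, $\sigma_r(M)\ge1/2$, and (13) gives
$$\tfrac d{dt}\|U-M\|_F^2\le-\tfrac12\|U-M\|_F^2+o(1).$$
Finally, $\|W\Pi\|_F^2\le r\|W\Pi\|^2+\sum_{i>r}\sigma_i(W)^2=o(1)$ by Lemma B.1. ∎

### C.3 Proof of Theorem 3.1

Choose $T_0\ge T_1$ so that $e^{-(T_0-T_1)/2}\le\frac12\min\{\delta,\delta_0^2\}$. Proposition C.1 supplies the tail bound and the smallness hypotheses of Lemma C.2 at every task.

By (1), $W^{(0)}V$ has orthonormal columns, so the lemma applies to task 1. Its conclusion for task $k$ gives its remaining hypothesis for task $k+1$, with $U'=U_k$. A union bound completes the proof. ∎

## Appendix D. Proof for Section 4

In D.1 and D.2, let
$$\beta=1+1/L-\gamma>0,\qquad\theta=\frac\beta{4L},\qquad s_+=d^{-1/L-\theta}.$$
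Then
$$\varepsilon^2d^{1/L}\asymp d^\beta,\qquad\varepsilon^2\sqrt d\ge1,\qquad\chi^{-1}\lesssim\varepsilon^2d^{1/L}. \tag{14}$$

### D.1 The Drift of Small Eigenvalues

**Proposition D.1.** *Let $L\ge3$ and $P'>0$. There are an integer $a\ge L+2$ and $c>0$ with the following property. For every balanced state with $\|W\|_F^2\le B$ and every $s\in[d^{-P'},s_+]$,*
$$\mathbb E\,\Delta\operatorname{tr}f_a(X)=\frac\Theta n\sum_{i,j}q_a[x_i,x_j]+O\big(d^{-c}\chi^2\varepsilon^2d\,s^{L-1}\big).$$

*Proof.* Put
$$\Gamma=(\varepsilon+d^{-\theta})^{-1/L^2},\qquad\hat s=\Gamma^Ls,\qquad z=\sqrt d\,(\Gamma s)^{L/2},$$
$$\bar w=\Gamma^{L^2/2}s^{L-1},\qquad u=\sqrt d\,s^{L-1}/\Gamma .$$
We have $\Gamma\ge d^c$, and both $\varepsilon$ and $sd^{1/L}$ are at most $\Gamma^{-L^2}$. Direct substitution gives $\hat s\le1$ and
$$s^{L/2}z/\hat s\le u,\qquad s^{L/2}zd^{1/L}\le u,\qquad(\varepsilon+z)\sqrt d\,\bar w\le u. \tag{15}$$
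It suffices to prove the formula with error $O(\chi^2\varepsilon^2\sqrt d\,u)$.

**Step 1: a reflected copy.** Let $Z$ be the part of the singular value decomposition of $W(0)$ with $x_i\le\Gamma s$. Then $\|Z\|_F\le z$. Let $O$ be the reflection that negates the corresponding left singular vectors. Replacing $W_L$ by $OW_L$ gives a balanced state with the same $X$ and $Y$, and with product $W(0)-2Z$.

Run both states on the same task. Mark the original by $+$ and the copy by $-$, and write $\delta Q=Q^+-Q^-$. The law of the task is invariant under orthogonal maps of the output space. Hence $X^+(\tau)$ and $X^-(\tau)$ have the same law.

Let $g(t)=\sup_{t'\le t}(\|\delta W\|_F+\|\delta X\|_F+\|\delta Y\|_F)$. We have
$$\delta\dot e=-H^+\delta e-\mathcal A(\delta\mathcal K)\mathcal A^*e^-,\qquad\|\delta e(0)\|\lesssim z .$$
Each term of $\delta\mathcal K$ contains one factor $\delta X$ or $\delta Y$, and $L-2$ factors among $X^\pm,Y^\pm$. Since $2L-4\ge L-1$, Lemma E.2 gives
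$$\|\mathcal A(\delta\mathcal K)\mathcal A^*\|\lesssim g\,(1+\varepsilon^2\sqrt{m_{2L-4}})\lesssim g\,(1+\kappa).$$

Lemma B.4(i) and variation of constants yield $\|\delta e(t)\|\lesssim e^{-\kappa t/4}(z+g(t))$. By (2) and Lemma E.2, the derivatives of $\delta W,\delta X,\delta Y$ have Frobenius norm $O(\|\delta e\|+g)$. Grönwall's inequality now gives
$$g\lesssim z,\qquad\int\|\delta e\|\lesssim\chi z. \tag{16}$$

**Step 2: separating the large terms.** Write $G=G_a$ and $\hat\rho=\rho_{\hat s}(X)$. For integers $1\le b<L/2$, put
$$N_b=(sI+X)^{b-1},\qquad J_b=W(sI+X)^{-b}(I-\hat\rho^L).$$
In (4), split each such $G_b$ as $G_b\hat\rho^L+G_b(I-\hat\rho^L)$. This gives
$$\dot G=\mathcal P_a(R)+\mathcal N(R)-E,\qquad E=\sum_{1\le b<L/2}\big(GN_bR^\top J_b+J_bR^\top GN_b\big). \tag{17}$$

Here $\mathcal N$ is a sum of maps of the transposed type in Lemma B.3. Since $G_b\hat\rho^L=(W\hat\rho^L)\rho(X)^b$, their weights are $O(\hat s^{L/2}s^{L/2-1})=O(\bar w)$. The terms of $\mathcal P_a$ have weight $O(s^{L-1})$.

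Put $\pi=\operatorname{tr}\mathcal P_a(0)/n$, which is the same for both copies. Lemmas B.3 and E.2 give $|\pi|\lesssim\varepsilon^2d\,s^{L-1}$ and
$$\|(\mathcal P_a+\mathcal N)(R)\|_F\lesssim\varepsilon\sqrt d\,\bar w\|e\|,\qquad\|\mathcal A(\mathcal P_a+\mathcal N)(R)-\pi e\|\lesssim\varepsilon^3d\,\bar w\|e\|. \tag{18}$$

For the factors of $E$, we have $\|N_b\|,\|J_b\|\lesssim1$ and $\|\delta N_b\|_F\lesssim z$. Moreover,
$$\|GN_b\|\le s^{L/2+b-1},\qquad\|J_b\|_F\lesssim s^{1-b}d^{1/L},\qquad\|\delta J_b\|_F\lesssim s^{1-b}z/\hat s. \tag{19}$$
The second bound uses $\sigma_i(J_b)\lesssim s^{1-b}x_i^{L/2-1}$ and $m_{L-2}\lesssim d^{2/L}$.

For the third bound, note that $J_b$ is obtained by applying $\sigma\mapsto\sigma\psi(\sigma^{2/L})$ to the singular values of $W$, where $\psi(x)=(s+x)^{-b}(1-\rho_{\hat s}(x)^L)$. Since $|\psi|+|x\psi'|\lesssim s^{1-b}/\hat s$, Lemma E.3 and (16) apply.

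Define the *size* of a term $Q'(\mathcal A^*v)^\top Q''$ as $\|v\|\min\{\|Q'\|\|Q''\|_F,\ \|Q'\|_F\|Q''\|\}$. By Lemma E.2 and (14),
$$\|\text{term}\|_F\lesssim\text{size},\qquad\|\mathcal A(\text{term})\|\lesssim\varepsilon^2\sqrt d\cdot\text{size}. \tag{20}$$

**Step 3: cancellation.** Let $D=G^++G^-$. The reflected components cancel at time zero, so
$$\|D(0)\|_F\le2\sqrt d\,s^{L/2}\Gamma^{L/2-a}.$$
Both $s$ and $\chi$ are at least $d^{-O(1)}$. We can therefore fix $a$ so large that $\|D(0)\|_F\le\chi u$.

Omitting the index $b$, we have
$$\begin{aligned}G^+N^+R^{+\top}J^++G^-N^-R^{-\top}J^-={}&DN^+R^{+\top}J^+-G^-(\delta N)R^{+\top}J^+\\&-G^-N^-(\delta R)^\top J^+-G^-N^-R^{-\top}\delta J .\end{aligned}$$
The terms of $E$ with the factors in the other order expand in the same way. By (15), (16) and (19), the sizes of all terms of $E^++E^-$, integrated over $[0,t]$, total at most
$$C\chi u+C\int_0^t\|e^+\|\,\|D\|_F .$$

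Combine this with (15), (17), (18) and (20). Grönwall's inequality gives $\|D(t)\|_F\lesssim\chi u$, so the integrated sizes total $O(\chi u)$.

Now integrate (17) for both copies, add, and apply $\mathcal A$. Using (18) and (20), and then (15) and (16), we get
$$\mathcal AD(t)=\pi\big(\lambda^+(t)+\lambda^-(t)\big)+O(\chi\varepsilon^2\sqrt d\,u)=2\pi\lambda^+(t)+O(\chi\varepsilon^2\sqrt d\,u). \tag{21}$$

**Step 4: averaging.** By (4),
$$\tfrac12\big(\Delta\operatorname{tr}f_a(X^+)+\Delta\operatorname{tr}f_a(X^-)\big)=\int_0^\tau\langle e^+,\mathcal AD\rangle-\int_0^\tau\langle\delta e,\mathcal AG^-\rangle .$$
By (21), the first integral is $\pi\|\lambda^+(\tau)\|^2+O(\chi^2\varepsilon^2\sqrt d\,u)$.

For the second integral, Lemma E.1(c) and (17)–(20) give
$$\|\mathcal AG^-(t)\|\lesssim\sqrt d\,s^{L/2}+\chi\varepsilon^2\sqrt d\,\big(\sqrt d\,\bar w+s^{L/2}d^{1/L}\big).$$
By (14), the first summand is at most a constant times the last. By (15) and (16), the second integral is then $O(\chi^2\varepsilon^2\sqrt d\,u)$.

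Take expectations, and use the equality in law from Step 1. The exceptional event is negligible because $0\le\operatorname{tr}f_a(X)\le sd$ always. ∎

### D.2 Proof of Theorem 4.1

**Part (a).** Proposition C.1 keeps $\|W\|_F^2\le B$, so Lemma B.1 applies to every task. One task changes $\log x_i$ by $O(1)$ if $L=2$, and changes $x_i^{1-L/2}$ by $O(1)$ if $L\ge3$.

Initially $x_{r+1}=\alpha^2$. Hence $x_{r+1}\le\alpha\le1/d$ during the first $cK_{\rm early}$ tasks. During these tasks $F\le1/d$ and $\kappa\lesssim\varepsilon^2$, and the induction in C.3 applies.

**Part (b).** Let $s_-=\exp(-d^{P+1})$ if $L=2$, and $s_-=d^{-P'}$ with $P'$ large if $L\ge3$. Call a state *regular* if $\|W\|_F^2\le B$ and $x_d\ge ds_-$. By Proposition C.1 and the bounds just used, the first $d^P$ states are all regular with probability at least $1-e^{-c\sqrt d}$.

We construct a potential $\Psi(X)$ and a function $q$ with three properties.

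1. We always have $-d^{O(1)}\le\Psi\le0$, and initially $\Psi\ge-C\varepsilon^2dK_{\rm late}$.
2. We have $|q'|\lesssim1$ everywhere, and $q'\ge c$ on $[ds_-,\,d^{-\theta}s_+]$.
3. At every regular state,
$$\mathbb E\,\Delta\Psi=\frac\Theta n\sum_{i,j}q[x_i,x_j]+O(d^{-c}\chi^2\varepsilon^2d).$$

*The case $L=2$.* Take
$$\Psi=\sum_i\log\frac{s_-+x_i}{s_++x_i},\qquad q=\xi_{s_+}-\xi_{s_-}.$$
Property 1 holds because $x_d\ge\alpha^2$ initially. Property 2 follows from $q'=\rho_{s_+}^2-\rho_{s_-}^2$.

Up to a constant, $\Psi$ is the value of $s^{-1}\operatorname{tr}f_1(X)$ at $s=s_-$ minus its value at $s=s_+$. Since $0\le q\le s_+$, Lemma B.5 gives property 3 with error
$$O\big(\chi ds_++\chi\varepsilon\sqrt d+\chi^2\varepsilon^3d\big).$$
By (14), this is $O((d^{-\theta}+\varepsilon)\chi^2\varepsilon^2d)$.

*The case $L\ge3$.* Take $a$ from Proposition D.1, and put
$$\Psi=-\frac1{a-1}\int_{s_-}^{s_+}s^{1-L}\operatorname{tr}\rho_s(X)^{a-1}\,ds,$$
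$$q(x)=\int_{s_-}^{s_+}s^{-L}x^L\rho_s(x)^a\,ds=x\int_{x/s_+}^{x/s_-}\frac{v^{L-2}}{(1+v)^a}\,dv .$$

An eigenvalue $x$ contributes $O(x^{2-L})$ to $|\Psi|$, and never more than $O(s_-^{2-L})$. This gives property 1. Differentiating the last formula gives property 2.

Since $f_a=s(1-\rho^{a-1})/(a-1)$, property 3 follows by integrating Proposition D.1 against $s^{-L}ds$. The integration costs only a factor $O(\log d)$ in the error.

*Conclusion of the proof.* Consider a regular state, and let $N$ be the number of eigenvalues above $d^{-\theta}s_+$. By property 2,
$$\sum_{i,j}q[x_i,x_j]\ge c(d-N)^2-CNd .$$
If $N/d$ is below a small constant, this is at least $cd^2$. Otherwise it is at least $-Cd^2$, and (3) gives
$$\kappa\gtrsim\varepsilon^2d\,(d^{-\theta}s_+)^{L-1}\gtrsim d^{\beta/2},$$
so that $\chi^2\lesssim d^{-\beta}$.

Recall that $\Theta\asymp\chi^2$ and $d^2/n=\varepsilon^2d$. In both cases, property 3 yields
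$$\mathbb E\,\Delta\Psi\ge\varepsilon^2d\,(c\chi^2-Cd^{-\beta}).$$

Let $\chi_k$ be the value of $\chi$ at the start of task $k$. Sum over $k\le K$ and use property 1, which also makes the contribution of irregular states negligible. We obtain
$$\frac1K\sum_{k=1}^K\mathbb E\chi_k^2\lesssim d^{-\beta}+\frac{K_{\rm late}}K .$$

Outside a negligible event, Lemmas B.1 and B.4(i) give
$$\|W^{(k)}-W^{(k-1)}\|_F\lesssim\chi_k,\qquad\ell_k(W^{(k)})\lesssim\chi_k,\qquad\mathrm{err}_k\ge1-C(\chi_k+\eta).$$
The Cauchy–Schwarz inequality completes the proof. ∎

Corollary 4.2 follows by applying Theorems 3.1 and 4.1 at the respective depths.

### D.3 Proof of Proposition 4.3

Shrinking preserves balancedness and decreases $X$. Steps 1 and 2 of Proposition C.1 therefore still apply. We replace Step 3 by a bound on $S=\sum_{i>r}x_i$, which starts below $1/d$.

While $S\le1$, we have $F\le S$ and $\kappa\lesssim\varepsilon^2$. At the scale $s=\sqrt\zeta$, we also have $\operatorname{tr}f_1(X)=S+O(\sqrt s)$. Lemma B.5 then shows that one task increases $S$ by at most $C\sqrt s$. Shrinking multiplies $S$ by at most $1-1/\log d$. By induction, $S\lesssim\sqrt s\log d\le d^{-c}$ throughout.

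Shrinking changes $WV$ by only $o(1)$, so the induction in C.3 applies. ∎

## Appendix E. Useful Lemmas

We use three published results.

- **Hanson–Wright inequality** (Rudelson & Vershynin, 2013). For a standard Gaussian vector $g$ and a fixed matrix $Q$,
$$\Pr(|g^\top Qg-\operatorname{tr}Q|>t)\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big).$$
- **Covering bound** (Candès & Plan, 2011, Lemma 3.1). The $d\times d$ matrices of rank at most $k$ and unit Frobenius norm have a $\delta$-net of size at most $(9/\delta)^{(2d+1)k}$.
- **Horn's inequality** (Horn & Johnson, 1991, §3.3). For $u>0$,
$$\sum_i\sigma_i(Q_1\cdots Q_m)^u\le\sum_i\prod_l\sigma_i(Q_l)^u .$$

**Lemma E.1.** *Fix matrices $M,N$ and a linear map $\mathcal P$ on $\mathbb R^{d\times d}$. The following hold with probability at least $1-Ce^{-cd}$.*

*(a) For all $Q$, $\|(\mathcal A^*\mathcal A-I)Q\|\lesssim\varepsilon\|Q\|_*$. For every unit $u\in\mathbb R^n$ there is $y\in\mathbb R^d$ with $\|y\|\le1$ and $\sigma_i(\mathcal A^*u)\lesssim\varepsilon+|y_i|$.*

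*(b) $\|\mathcal A\mathcal P\mathcal A^*-n^{-1}(\operatorname{tr}\mathcal P)I\|\lesssim\|\mathcal P\|+\|\mathcal P\|_{HS}/\sqrt n$.*

*(c) $|\langle\mathcal AM,\mathcal AN\rangle-\langle M,N\rangle|\lesssim\varepsilon\|M\|_F\|N\|_F$, and $\|(\mathcal A^*\mathcal A-I)M\|\lesssim\varepsilon\|M\|_F$.*

*(d) $\|(\mathcal A\mathcal P\mathcal A^*-n^{-1}\operatorname{tr}\mathcal P)\mathcal AM\|\lesssim\|\mathcal PM\|_F+\big(\|\mathcal P\|_{HS}/\sqrt n+\varepsilon\|\mathcal P\|\big)\|M\|_F$.*

*Proof.* (a) Hanson–Wright and the usual net argument give $|\|\mathcal AQ\|^2-1|\lesssim\varepsilon\sqrt k+\varepsilon^2k$ for all $Q$ of rank at most $k$ and unit Frobenius norm. For $k=2$, polarization gives the first claim. For $k=\lceil\varepsilon^{-2}\rceil$, duality gives $\sum_{i\le k}\sigma_i(\mathcal A^*u)^2\lesssim1$. Hence $\sigma_k(\mathcal A^*u)\lesssim\varepsilon$, which gives the second claim.

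(b) For unit $u,v$, the quantity $u^\top\mathcal A\mathcal P\mathcal A^*v$ is a quadratic form in standard Gaussians with matrix $n^{-1}uv^\top\otimes\mathcal P$. Apply Hanson–Wright, and take a union bound over nets of size $e^{O(n)}$.

(c) The first claim is Hanson–Wright. For the second, let $\|M\|_F=1$, $z=\mathcal AM$ and $\hat z=z/\|z\|$. Decompose
$$\mathcal A=z\langle M,\cdot\rangle+\hat z\langle g,\cdot\rangle+\mathcal A' .$$
Given $z$, the matrix $g\in M^\perp$ and the map $\mathcal A':M^\perp\to z^\perp$ are independent Gaussians with variance $1/n$ in each coordinate. Then $\mathcal A^*z=\|z\|^2M+\|z\|g$, where $\|z\|^2=1+O(\varepsilon)$ and $\|g\|\lesssim\varepsilon$.

(d) Keep this decomposition, and let $Q=\mathcal P\mathcal A^*z$. By Hanson–Wright, $\|Q\|_F$ is bounded by the right side of (d). So are $\|z\langle M,Q\rangle\|$ and, by independence, $\|\mathcal A'Q\|$. Finally,
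$$\langle g,Q\rangle=\|z\|^2\langle g,\mathcal PM\rangle+\|z\|\langle g,\mathcal Pg\rangle .$$
By a Gaussian tail bound and Hanson–Wright, this equals $\|z\|\operatorname{tr}\mathcal P/n$ within the same error. ∎

**Lemma E.2.** *Assume Lemma E.1(a). Consider a product of $O(1)$ matrices, exactly $j$ of which have the form $\mathcal A^*u$ or $(\mathcal A^*u)^\top$ with $\|u\|\le1$. Suppose that the $i$-th singular values of the other factors have product at most $w_i$, where $w$ is nonincreasing.*

- *If $j=1$, the product has Frobenius norm $O(w_1+\varepsilon\|w\|_2)$ and nuclear norm $O(\|w\|_1)$.*
- *If $j\in\{2,3\}$, its trace is $O(w_1+\varepsilon^j\|w\|_1)$.*

*Proof.* Apply Horn's inequality and Lemma E.1(a). For $j\ge2$, use $\prod_l(\varepsilon+|y_i^{(l)}|)\lesssim\varepsilon^j+\sum_l|y_i^{(l)}|^2$. ∎

**Lemma E.3.** *Let $g:[0,\infty)\to\mathbb R$ be Lipschitz with $g(0)=0$. Applying $g$ to the singular values of a matrix is a Lipschitz map in Frobenius norm, with the same constant.*

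*Proof.* For symmetric $S,S'$ with eigenpairs $(\mu_i,v_i)$ and $(\mu_j',v_j')$,
$$\|g(S)-g(S')\|_F^2=\sum_{i,j}(g(\mu_i)-g(\mu_j'))^2\langle v_i,v_j'\rangle^2 .$$
Apply this to the odd extension of $g$ and to the symmetric dilations $\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ of the two matrices. ∎
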